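# Limits of Differentially Private Synopses for Structured Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Hardt and Schmidt learn structured distributions over $[N]$ privately in two steps: publish an approximate CDF, then fit a model to it. Only the first step sees the data, so one release serves every model with at most $t$ pieces. The sample size $n$ is linear in $t$ and grows with $\log^* N$, even for an analyst who only wants to choose between two candidates. We ask how much of this cost is unavoidable for a release made before the candidates are known.

Fix a small constant accuracy, $\epsilon=1$, and $\delta\le c/n$ for a small constant $c$. If one of two $t$-piece histograms is correct, then $\Theta(t^{3/4})$ samples are necessary and sufficient once $N\ge t2^{\sqrt t}$. An agnostic guarantee with any constant factor requires $\Omega(t/\log t)$ samples once $N\ge t2^t$. For two arbitrary candidates that cross fewer than $t$ times, $\Omega(t\log^*N)$ samples are necessary once $N$ is large enough in terms of $t$. A curator who knows the two candidates needs only $O(1)$ samples in each case.

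## 1 Introduction

An organization that holds sensitive data often publishes a summary before it knows which models will be fitted to it. The private density estimator of Diakonikolas, Hardt and Schmidt [1] suits this situation. It releases an approximation of the data in Kolmogorov distance, and the model class enters only in post-processing. Kolmogorov error $O(\alpha/t)$ gives total variation error $\alpha$ for every class whose members cross fewer than $t$ times. With the threshold release algorithm of [4], the privacy cost is $\widetilde O(t\log^*N/(\epsilon\alpha))$ samples.

This cost does not decrease when the analyst's question is simple. A curator who is told a class of $2^D$ candidates needs only $O(D/\alpha^2+D/(\epsilon\alpha))$ samples, whatever $t$ and $N$ are [5, 6]. *Can a better release avoid paying for $t$ and $N$ without being told the class?*

**Our contributions.** We prove lower bounds for all such releases, with no restriction on their format or on the analyst's computation. The table gives the case of two candidates, small constant $\alpha$, $\epsilon=1$ and $\delta\le c/n$. The approach of [1] uses $\widetilde O(t\log^*N)$ samples in every row.

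| Candidates | Domain | Samples |
|---|---|---|
| $t$-histograms, one of them correct | $N\ge t2^{\sqrt t}$ | $\Theta(t^{3/4})$ |
| $t$-histograms, agnostic with constant factor | $N\ge t2^{t}$ | $\Omega(t/\log t)$ |
| fewer than $t$ crossings, one of them correct | $N/t$ large, $\log^*(N/t)\ge\log t$ | $\Omega(t\log^*(N/t))$ |

For noiseless histograms, the linear dependence on $t$ can therefore be improved to the exponent $3/4$, and on large domains no further. The matching algorithm satisfies pure differential privacy, and its sample size does not depend on $N$. The polynomial saving disappears if we require the agnostic guarantee of [1]. If the release must serve all classes with few crossings, then $t$ and $\log^*N$ are both necessary, and they multiply. Our theorems also give the dependence on $\alpha$ and on the number of candidates.

**Technical overview.** We divide the domain into about $t/2$ blocks and hide one bit in each. The bit selects one of two distributions on the block. The analyst knows these two distributions, but the curator does not. A logarithmic Sobolev inequality bounds the information in the release by the sum of the squared Hellinger distances caused by flipping single bits.

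For histograms, the two distributions are uniform on the halves of a dyadic interval of random scale. One sample does not reveal the scale, and a private algorithm cannot encode that sample well at every scale. On large domains, nearly all the information thus comes from blocks with two or more samples. With $\lambda\approx n/t$ samples per block, this event has probability about $\lambda^2$. Privacy reduces its contribution to $\lambda^4$, which gives the condition $t\lambda^4\gtrsim1$.

In the agnostic setting, a small contamination cancels the contribution of blocks with several samples. For general classes, a recursive construction makes every block with at most $j$ samples uninformative.

**Related Work.** Dwork et al. [2] first separated private releases made before and after a query is known, using parity queries. Afzali et al. [7] recently showed that every learnable class of distributions is privately learnable. Their algorithm depends on the class.

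The closest lower bounds are $\Omega(\log^*N)$ for releasing and learning thresholds [3, 8], and $\Omega(k\log^*(N/k))$ for PAC learning unions of $k$ intervals [9]. In those problems the private algorithm must itself produce an accurate answer. Our analyst already holds both candidates and needs one bit, which can be much easier. For example, locating a point mass under pure privacy takes $\Omega(\log N)$ samples, while a noisy histogram of $O(1)$ samples distinguishes any two given point masses. We know of no earlier result giving the exponent $3/4$, the agnostic separation, or a $\log^*N$ bound for distinguishing alone.

Several of our ingredients are borrowed. The recursive construction adapts the hard distribution of Bun et al. [3], which we analyze by a different, Hilbert-space argument. That proof also uses a crude form of the max-information bound of [13]. The quadratic loss of information under privacy is familiar from [10], and moment matching for Poisson mixtures comes from [11, 12]. Our algorithm is related to the use of common prefixes in [3] and of gaps between consecutive samples in [14].

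## 2 Preliminaries

**Notation and basic definitions.** We write $\log$ for $\log_2$, and set $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{j+1}(x)=2^{\mathrm{tow}_j(x)}$. For distributions $u,v$, the notation $u<v$ means that the support of $u$ lies strictly to the left of the support of $v$.

Let $\mathcal H_t$ be the set of distributions on $[N]$ that are piecewise constant with at most $t$ interval pieces. A class $\mathcal C$ is *$t$-crossing* if, for all $p,q\in\mathcal C$, the domain splits into at most $t$ intervals on each of which $p\ge q$ or $p\le q$. For an integer $D\ge1$, we consider two collections of classes:

- $\mathrm{Hist}(t,D)$ consists of the subclasses of $\mathcal H_t$ with at most $2^D$ members.
- $\mathrm{Cross}(t,D)$ consists of the $t$-crossing classes with at most $2^D$ members.

Note that $\mathrm{Hist}(t,D)\subseteq\mathrm{Cross}(2t,D)$.

**Definition 1** (Synopsis). *An algorithm $M$ on $[N]^n$ is an $\alpha$-synopsis for a collection $\mathfrak F$ if every $\mathcal C\in\mathfrak F$ has a decoder with the following property. For every $p\in\mathcal C$, given $M(S)$ with $S\sim p^n$, the decoder outputs $h$ with $d_{\rm TV}(h,p)\le\alpha$ with probability at least $9/10$.*

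*For $C\ge1$, the synopsis is $C$-agnostic if, for every distribution $p$, the decoder achieves $d_{\rm TV}(h,p)\le C\cdot\mathrm{opt}+\alpha$ with this probability, where $\mathrm{opt}=\min_{q\in\mathcal C}d_{\rm TV}(q,p)$.*

**Differential Privacy.** An algorithm $M$ is $(\epsilon,\delta)$-private if $\Pr[M(S)\in E]\le e^\epsilon\Pr[M(S')\in E]+\delta$ for all events $E$ and all tuples $S,S'$ that differ in one entry. For algorithms on multisets of arbitrary size, we instead let $S$ and $S'$ differ by adding or removing one element. Throughout, $0<\epsilon\le1$. Our algorithms have countably many inputs, so their output laws have densities with respect to a common measure.

**Basic tools from probability.** Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Let $\theta$ be uniform on $\{0,1\}^k$, and let $\theta^i$ be $\theta$ with bit $i$ flipped. Gross's inequality [16] states that every $F\ge0$ satisfies
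$$\mathbb E[F\ln F]-\mathbb EF\,\ln\mathbb EF\le\tfrac12\sum_i\mathbb E\Big(\sqrt{F(\theta)}-\sqrt{F(\theta^i)}\Big)^2 .$$
Suppose that $Y$ has density $f_\theta$ given $\theta$. Taking $F(\theta)=f_\theta(y)$ and integrating over $y$ gives
$$I(\theta;Y)\le\tfrac12\sum_i\mathbb E\,H^2(f_\theta,f_{\theta^i}).\tag{1}$$

**Connection to Kolmogorov Approximation.** The following baseline is the approach of [1] in our terminology.

**Proposition 1** ([1, 3, 4]). *For $\delta>0$, there is an $(\epsilon,\delta)$-private $3$-agnostic $\alpha$-synopsis for $\mathrm{Cross}(t,D)$ with $n=O(D/\alpha^2)+\widetilde O(t\log^*N/(\epsilon\alpha))$. The hidden factors are polylogarithmic in $t$, $\log^*N$, $1/\alpha$, $1/\epsilon$ and $1/\delta$.*

Indeed, by [3, 4], this many samples suffice to release the empirical CDF with error $\alpha/(8t)$. The distance between two candidates is attained on a union of at most $t$ intervals. The release estimates the masses of these at most $4^D$ sets within $\alpha/2$, and the minimum distance estimate [17] is the decoder.

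## 3 A Lower Bound Framework for Private Synopses

In this section, we reduce lower bounds to a problem about one block and apply the reduction three times. The proofs are in Appendix A. All three theorems assume
$$t\ge4,\qquad 1\le D\le t,\qquad N\ge2t,\qquad \alpha\le1/100,\qquad \delta\le c/n,\tag{2}$$
where $c>0$ is a sufficiently small absolute constant. We set
$$k=\lfloor t/2\rfloor-1\ge t/5,\qquad \lambda=400\alpha n/k .$$

A *gadget* consists of a random pair $u_0<u_1$ of distributions on $[L]$, together with an independent random perturbation $(X,B)\in\mathbb R_+\times\{0,1\}$. Given a bit $b$, it produces a multiset of $\mathrm{Poi}(X)$ independent samples from $u_{b\oplus B}$.

- The gadget is *flat* if $u_0$ and $u_1$ are always uniform on intervals.
- Its *noise* is $\kappa=\mathbb E\|Xu_{B}-\lambda u_0\|_1/\lambda$. It is *clean* if $(X,B)=(\lambda,0)$ always.
- Its *leakage* is $\eta=\sup_A\mathbb E\,H^2(F_0,F_1)$. Here $A$ ranges over $(\epsilon,\delta)$-private algorithms on multisets, and $F_b$ is the output density given $(u_0,u_1)$ and $b$.

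The algorithm $A$ is fixed before $(u_0,u_1)$ is drawn. This is where we use that the curator does not know the class.

**Lemma 1.** *Assume (2), and let $M$ be an $(\epsilon,\delta)$-private $\alpha$-synopsis for $\mathrm{Cross}(t,D)$. Then every clean gadget with $L\le N/t$ satisfies $k\eta\ge D/120$. If $M$ is $C$-agnostic, it suffices that $\kappa\le1/(640C)$ in place of cleanness. For flat gadgets, both statements also hold with $\mathrm{Hist}(t,D)$ in place of $\mathrm{Cross}(t,D)$.*

Our first gadget consists of the two halves of a random dyadic interval.

**Theorem 1.** *Under (2), every $(\epsilon,\delta)$-private $\alpha$-synopsis for $\mathrm{Hist}(t,D)$ has*
$$n=\Omega\left(\frac1\alpha\min\left\{t,\ \frac{t^{3/4}D^{1/4}}{\sqrt\epsilon},\ \frac{\sqrt{tD\log(N/t)}}{\epsilon}\right\}\right).$$

Next we perturb this gadget so that the moments $\mathbb E[(-1)^BX^r]$ vanish from $r=2$ up to about $\log(2t/D)$. A small perturbation cannot cancel the first moment, but privacy already hides it.

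**Theorem 2.** *Under (2), every $(\epsilon,\delta)$-private $C$-agnostic $\alpha$-synopsis for $\mathrm{Hist}(t,D)$ has*
$$n=\Omega\left(\frac1\alpha\min\left\{\frac{t}{C\log(2t/D)},\ \frac{\sqrt{tD\log(N/t)}}{\epsilon}\right\}\right).$$

Without flatness, a gadget can hide its bit from any prescribed number of samples.

**Lemma 2.** *For every $j\ge1$ and $\gamma\in(0,1)$, there are $L\le\mathrm{tow}_j\big((2^j/\gamma)^{O(j)}\big)$ and a random pair $u_0<u_1$ on $[L]$ with the following property. For every $r\le j$ and every $(2,\delta')$-private algorithm $A$ on $[L]^r$,*
$$\mathbb E\,d_{\rm TV}\big(A(u_0^r),A(u_1^r)\big)\le\gamma+2r\delta'.$$

In particular, take any private algorithm on $n$ integers with $\delta\ll1/n$. There are two distributions, supported on opposite sides of a threshold, on which its output laws are nearly identical.

**Theorem 3.** *There is an absolute constant $K$ such that the following holds under (2) for every $j\ge1$. If $N\ge t\cdot\mathrm{tow}_j\big((2^jt/D)^{Kj}\big)$, then every $(\epsilon,\delta)$-private $\alpha$-synopsis for $\mathrm{Cross}(t,D)$ has*
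$$n=\Omega\left(\frac{jt}{\alpha}\Big(\frac Dt\Big)^{1/(2j+2)}\right).$$
*Consequently, if $N/t$ exceeds an absolute constant and $\log^*(N/t)\ge\log(t/D)$, then $n=\Omega(t\log^*(N/t)/\alpha)$.*

## 4 Branching Rule for Private Histogram Synopses

In this section, we show that the exponent in Theorem 1 is attained. The lower bound suggests publishing what pairs of nearby samples reveal. The algorithm in Figure 1 publishes a noisy record of the nodes at which the binary trie of the sample branches.

> **BranchingRule**$(S\in[N]^n,\ \epsilon)$
>
> 1. Draw $n'\sim\mathrm{Poi}(n/2)$ and keep the first $\min\{n',n\}$ records.
> 2. Let $W$ be the least power of two that is at least $4n$. Split each domain element into $W$ consecutive points, and move each record to an independent uniform point of its element. Pad the domain size to a power of two.
> 3. For each dyadic interval $I$ with $|I|\ge2$, let $Z_I=1$ if both halves of $I$ contain a record, and $Z_I=0$ otherwise.
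> 4. Flip each $Z_I$ independently with probability $1/(1+e^{\epsilon/2})$ and publish the results.

Figure 1: The branching rule.

**Theorem 4.** *BranchingRule is $(\epsilon,0)$-private. For every $N$, it is an $\alpha$-synopsis for $\mathrm{Hist}(t,D)$ with*
$$n=O\left(\frac{D}{\epsilon^2\alpha^2}+\frac{t^{3/4}D^{1/4}}{\sqrt\epsilon\,\alpha}\right).$$

The proof is in Appendix B. Together with Theorem 1 and the standard non-private bound $\Omega(D/\alpha^2)$, it determines the sample complexity up to a constant factor.

**Corollary 1.** *Assume (2), $\epsilon=1$ and $\log(N/t)\ge\sqrt{t/D}$. The optimal sample size of an $(\epsilon,\delta)$-private $\alpha$-synopsis for $\mathrm{Hist}(t,D)$ is*
$$\Theta\left(\frac D{\alpha^2}+\frac{t^{3/4}D^{1/4}}{\alpha}\right).$$

On smaller domains, the classical tree mechanism [15] nearly attains the last term of Theorems 1 and 2 (see Appendix B).

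**Proposition 2.** *For $0<\delta\le1/2$, there is an $(\epsilon,\delta)$-private $9$-agnostic $\alpha$-synopsis for $\mathrm{Hist}(t,D)$ with*
$$n=O\left(\frac D{\alpha^2}+\frac{\sqrt{tD\log N\log(1/\delta)}}{\epsilon\alpha}\right).$$

Thus, under (2), with $\epsilon=1$, $\delta>0$ and constant $C\ge9$, the agnostic sample complexity is $D/\alpha^2+\min\{t,\sqrt{tD\log N}\}/\alpha$. This holds up to a factor $\log^*N$ and polylogarithmic factors of the kind hidden in Proposition 1.

**Limitations and future work.** Our lower bounds concern releases made without knowledge of the class. They do not constrain a learner designed for one fixed class, and the hard classes in Theorem 3 do not consist of $t$-histograms. Our tightness claims are for constant $\epsilon$. We do not determine whether the exponents $1-1/(2j+2)$ of Theorem 3 are optimal for $\mathrm{Cross}(t,D)$. We also study only sample size: as written, BranchingRule publishes $O(Nn)$ bits.

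## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 1

**The hard class.** By the Gilbert–Varshamov bound, some code in $\{0,1\}^k$ has distance at least $k/4$ and at least $e^{k/8}$ words. Discarding words gives a code $\mathcal K$ with $2\le|\mathcal K|\le2^D$ and $\ln|\mathcal K|\ge D/40$.

Place $k$ disjoint copies of $[L]$ to the right of the point $1$, and let $\mathbf e_1$ be the unit mass at that point. Draw independent gadget pairs $U=(u_0^i,u_1^i)_{i\le k}$ on these blocks. For $\theta\in\{0,1\}^k$, define
$$\Lambda_\theta=20n\,\mathbf e_1+\lambda\sum_iu^i_{\theta_i},\qquad q_\theta=\Lambda_\theta/\|\Lambda_\theta\|_1 .$$
Under $q_\theta$, the blocks have total mass $\mu=20\alpha/(1+20\alpha)>16\alpha$.

Draw a uniform $\xi\in\{0,1\}^k$ and let $\mathcal C=\{q_{\xi\oplus\sigma}:\sigma\in\mathcal K\}$. Its members are at pairwise distance at least $\mu/4$, and it is $2k$-crossing. For a flat gadget, its members are histograms with at most $2k+2\le t$ pieces.

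**The experiment.** Draw a uniform $\sigma\in\mathcal K$, put $\theta=\xi\oplus\sigma$, and draw independent perturbations $(X_i,B_i)$. Let
$$\Lambda=20n\,\mathbf e_1+\sum_iX_iu^i_{\theta_i\oplus B_i},\qquad p=\Lambda/\|\Lambda\|_1 .$$
Let $T$ consist of $\mathrm{Poi}(\|\Lambda\|_1)$ samples from $p$. Given $(U,\theta)$, the contents of the blocks and the number of copies of $1$ are independent.

Define $M'(T)$ as follows. Pad $T$ with copies of $1$ until it has at least $n$ elements, draw an ordered sample of size $n$ without replacement, and run $M$. If one element is added to $T$, the two ordered samples can be coupled to differ in at most one entry. Hence $M'$ is $(\epsilon,\delta)$-private on multisets. Let $Y=M'(T)$.

**Accuracy requires information.** We have $|T|\ge n$ with probability at least $0.95$. Given this event and $\Lambda$, the input of $M$ has law $p^n$. By Markov's inequality, with probability at least $0.95$,
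$$d_{\rm TV}(p,q_\theta)\le\|\Lambda-\Lambda_\theta\|_1/\|\Lambda_\theta\|_1\le20\kappa\mu .$$
So with probability at least $3/4$, the decoder for $\mathcal C$ returns $h$ with
$$d_{\rm TV}(h,q_\theta)\le20(C+1)\kappa\mu+\alpha<\mu/8 .$$
For a clean gadget, $p=q_\theta$ and no agnostic guarantee is needed. The member of $\mathcal C$ closest to $h$ then identifies $\sigma$. By Fano's inequality, with $\mathrm{kl}$ the binary relative entropy,
$$I(\sigma;Y\mid U,\xi)\ge\mathrm{kl}\big(\tfrac34\,\big\|\,\tfrac1{|\mathcal K|}\big)\ge\tfrac16\ln|\mathcal K|\ge D/240 .$$

**Leakage limits information.** We have
$$I(\sigma;Y\mid U,\xi)\le I(\sigma,\xi;Y\mid U)=I(\theta;Y\mid U),$$
and $\theta$ is uniform and independent of $U$. Fix the pairs and bits of all blocks except block $i$. Sampling the rest of $T$ and running $M'$ is a private algorithm on the content of block $i$, and this algorithm does not depend on $(u_0^i,u_1^i)$. Each term of (1), averaged over $U$, is therefore at most $\eta$. This gives $D/240\le k\eta/2$. ∎

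### A.2 Tools for bounding the leakage

Fix an $(\epsilon,\delta)$-private algorithm $A$ on multisets. Let $f_T$ be the density of $A(T)$, and put $f=f_\emptyset$. On functions that vanish where $f$ does, use the Hilbert norm $\|g\|_f=(\int g^2/f)^{1/2}$.

If $|T|=r$, group privacy compares $f_T$ and $f$ in both directions with parameters $(\epsilon r,\ re^r\delta)$. Clip $f_T$ pointwise to $[e^{-\epsilon r}f,e^{\epsilon r}f]$ and call the result $f+g_T$. Since $e^{\epsilon r}-1\le\epsilon e^r$, we obtain
$$f_T=f+g_T+\rho_T,\qquad\|g_T\|_f\le\epsilon e^r,\qquad\|\rho_T\|_1\le2re^r\delta.\tag{3}$$
Let $f_{b,r}$ and $g_{b,r}$ be the averages of $f_T$ and $g_T$ over $T\sim u_b^r$. Conditioning on $(X,B)$ and the number of samples gives
$$F_0-F_1=\sum_{r\ge1}\pi_r(f_{0,r}-f_{1,r}),\qquad\pi_r=\mathbb E\big[(-1)^Be^{-X}X^r/r!\big].\tag{4}$$

Suppose that the block is empty with probability at least $\beta$, so that $F_0+F_1\ge2\beta f$. Then any decomposition $F_0-F_1=G+R$ gives
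$$H^2(F_0,F_1)\le\tfrac2\beta\|G\|_f^2+2\|R\|_1.\tag{5}$$
To see this, bound the integrand by $(F_0-F_1)^2/(F_0+F_1)$. Where $|R|<|G|$, this is at most $4G^2/(2\beta f)$. Elsewhere it is at most $|F_0-F_1|\le2|R|$.

Finally, (2) gives $k\lambda\delta\le4c$. A term $O(\lambda\delta)$ in the leakage therefore contributes at most $D/500$ to $k\eta$ when $c$ is small enough.

### A.3 Proof of Theorem 1

Let $\ell=\lfloor\log(N/t)\rfloor$ and $L=2^\ell$. Choose $d\in[\ell]$ uniformly, and then a uniform dyadic interval of $[L]$ at depth $d-1$. Let $u_0$ and $u_1$ be uniform on its left and right halves.

Consider the Doob martingale of $g_{\{x\}}$ as the binary digits of a uniform $x\in[L]$ are revealed. Its $d$-th increment is $\pm\frac12(g_{0,1}-g_{1,1})$, computed for the interval of depth $d-1$ containing $x$. The increments are orthogonal, and $\|g_{\{x\}}\|_f\le e\epsilon$. Averaging over $d$ gives
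$$\mathbb E\|g_{0,1}-g_{1,1}\|_f^2\le4e^2\epsilon^2/\ell.\tag{6}$$

If $\lambda>1$, then $n=\Omega(t/\alpha)$. Otherwise use the clean gadget, for which we may take $\beta=1/e$ and have $0\le\pi_r\le\lambda^r/r!$. Let $G=\sum_{r\ge1}\pi_r(g_{0,r}-g_{1,r})$. By (3), its terms with $r\ge2$ have total norm $O(\epsilon\lambda^2)$, and $\|R\|_1=O(\lambda\delta)$. By (5) and (6),
$$\eta=O\big(\epsilon^2\lambda^2/\ell+\epsilon^2\lambda^4+\lambda\delta\big).$$
Lemma 1 now forces $\lambda=\Omega\big(\sqrt{D\ell/(\epsilon^2k)}\big)$ or $\lambda=\Omega\big((D/(\epsilon^2k))^{1/4}\big)$. Substituting $n=k\lambda/(400\alpha)$ proves the theorem. ∎

### A.4 Proof of Theorem 2

Use the same pair $(u_0,u_1)$. Put $a=5120C$ and $s=\lceil\log(K_0t/D)\rceil$, where $K_0$ is a large absolute constant. If $\lambda>1/(8eas)$, the theorem follows, so assume otherwise.

**The perturbation.** Let $x_i=\lambda(1+ai^2)$ for $0\le i\le s$. Lagrange interpolation gives $P(\lambda)=\sum_{i=1}^sw_iP(x_i)$ for every polynomial $P$ of degree less than $s$, where
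$$w_i=\prod_{l\in[s]\setminus\{i\}}\frac{l^2}{l^2-i^2},\qquad|w_i|=\frac{2(s!)^2}{(s-i)!\,(s+i)!}\le2 .$$
Set $c_0=1$ and $c_i=-(\lambda/x_i)^2w_i$ for $i\ge1$. Then $Z=\sum_i|c_i|$ lies in $[1,2]$. With probability $|c_i|/Z$, let $X=x_i$ and $B=\mathbf 1[c_i<0]$. The noise satisfies
$$\kappa\le\sum_{i\ge1}|c_i|\frac{2x_i}{\lambda}\le\sum_{i\ge1}\frac4{ai^2}\le\frac8a=\frac1{640C},$$
so Lemma 1 applies.

**The leakage.** Let $m_v=\mathbb E[(-1)^BX^v]$. Taking $P(x)=x^{v-2}$ shows that $m_v=0$ for $2\le v\le s+1$. Also, $X\le2as^2\lambda\le s/(4e)$. Expanding $e^{-X}$ in (4) and using $v!\ge(v/e)^v$, we get
$$\sum_{r\ge2}|\pi_r|\le\sum_{r\ge2}\sum_{l\ge0}\frac{|m_{r+l}|}{r!\,l!}\le\sum_{v\ge s+2}\frac{(s/(2e))^v}{v!}\le2^{-s}.$$
Moreover, $|\pi_1|\le\mathbb EX\le2\lambda$, and the block is empty with probability at least $e^{-\lambda}/2\ge1/4$.

Take $G=\pi_1(g_{0,1}-g_{1,1})$. Then $\|R\|_1=O(\lambda\delta+2^{-s})$, so (5) and (6) give
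$$\eta=O\big(\epsilon^2\lambda^2/\ell+\lambda\delta+2^{-s}\big).$$
For large $K_0$, the last term contributes at most $D/500$ to $k\eta$. Lemma 1 therefore forces $\lambda=\Omega\big(\sqrt{D\ell/(\epsilon^2k)}\big)$. ∎

### A.5 Proof of Lemma 2

We first prove a statement that does not involve privacy. For distributions $\nu_1,\dots,\nu_m$ and a tuple $\mathbf i=(i_1,\dots,i_j)$, write $\nu_{\mathbf i}\phi$ for the expectation of $\phi$ under $\nu_{i_1}\times\dots\times\nu_{i_j}$.

**Lemma 3.** *Let $j\ge0$, $m\ge\max\{j,1\}$ and $Q\ge1$ be integers. Put $L_0=mQ^j$ and $L_{i+1}=(2L_i)^{L_i}$. There is a random sequence $\nu_1<\dots<\nu_m$ on $[L_j]$ such that, for every map $\phi$ from $[L_j]^j$ to the unit ball of a Hilbert space and all strictly increasing $\mathbf i,\mathbf i'\in[m]^j$,*
$$\big(\mathbb E\|\nu_{\mathbf i}\phi-\nu_{\mathbf i'}\phi\|^2\big)^{1/2}\le\gamma_j:=(5^j-1)/\sqrt Q .$$

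*Proof.* For $j=0$, take point masses. For $j\ge1$, let $\nu'_1<\dots<\nu'_{mQ}$ be the sequence for the parameters $(j-1,mQ,Q)$. It lives on $[L]$, where $L=L_{j-1}$.

**Construction.** Identify $[L_j]$ with $\Sigma=\{0,\dots,2L-1\}^L$ in lexicographic order. For $z\in\Sigma$ and $d\in[L]$, let $K_z(d)$ be uniform on the strings with prefix
$$(z_1,\dots,z_{d-1},\ (z_d-1)\bmod2L).$$
Independently of $\nu'$ and of each other, draw uniform $z\in\Sigma$ and $s\in\{0,\dots,Q-1\}$. Define
$$\nu_i=\mathbb E_{d\sim\nu'_{sm+i}}K_z(d).$$
If no digit of $z$ is zero, then $K_z(1)<\dots<K_z(L)$, and hence $\nu_1<\dots<\nu_m$. This event has probability at least $1/2$. We analyze the unconditioned construction and condition on this event at the end.

Let $V_s\subseteq[L]$ be the smallest interval containing the supports of $\nu'_{sm+1},\dots,\nu'_{sm+m}$. The intervals $V_0,\dots,V_{Q-1}$ are disjoint. Put $a=\min V_s$.

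**Removing one sample.** Let $\mathsf H$ be the Hilbert space of functions from $\Sigma$ to the target space of $\phi$, with the $L^2$ norm of the uniform measure. On $\mathsf H$, let $P_d$ be conditional expectation given the first $d$ digits, and let $\Delta_d=P_d-P_{d-1}$. Let $T_d$ subtract one from digit $d$ of the argument, modulo $2L$. The projections $\Delta_d$ have mutually orthogonal ranges, and $T_d$ is an isometry that preserves the range of $\Delta_d$.

For $\mathbf d\in[L]^{j-1}$, define $\psi_{\mathbf d}\in\mathsf H$ and $b_{\mathbf d}\in\mathbb R^L$ by
$$\psi_{\mathbf d}(x)=\mathbb E\,\phi(x_1,\dots,x_{j-1},x),\qquad b_{\mathbf d}(v)=\|\Delta_v\psi_{\mathbf d}\|,$$
where the $x_l\sim K_x(d_l)$ are independent. Both $\psi_{\mathbf d}$ and $b_{\mathbf d}$ have norm at most one. The maps $\psi$ and $b$ depend only on $\phi$, so the induction hypothesis applies to each.

Suppose that $d_1<\dots<d_{j-1}<d$ lie in $V_s$. A sample $x\sim K_z(d)$ agrees with $z$ on its first $d-1$ digits, so $K_x(d_l)=K_z(d_l)$ for all $l<j$. As a function of $z$, the expectation of $\phi$ under $K_z(d_1)\times\dots\times K_z(d_{j-1})\times K_z(d)$ is therefore
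$$T_dP_d\psi_{\mathbf d}=P_{a-1}\psi_{\mathbf d}+\sum_{a\le v<d}\Delta_v\psi_{\mathbf d}+T_d\Delta_d\psi_{\mathbf d}.$$
After the first term, the component in the range of $\Delta_v$ has norm at most $b_{\mathbf d}(v)$, and it vanishes for $v\notin V_s$.

**Averaging.** Let $\mathbf n=(sm+i_1,\dots,sm+i_{j-1})$. Average the identity over $\mathbf d\sim\nu'_{\mathbf n}$ and $d\sim\nu'_{sm+i_j}$. The triangle inequality within each component, followed by orthogonality, gives
$$\nu_{\mathbf i}\phi=P_{a-1}(\nu'_{\mathbf n}\psi)+\zeta_{\mathbf i},\qquad\|\zeta_{\mathbf i}\|_{\mathsf H}\le\|\mathbf 1_{V_s}\cdot\nu'_{\mathbf n}b\|_2 .$$
With the fixed tuple $\mathbf o=(1,\dots,j-1)$, we have
$$\|\zeta_{\mathbf i}\|_{\mathsf H}\le\|\nu'_{\mathbf n}b-\nu'_{\mathbf o}b\|_2+\|\mathbf 1_{V_s}\cdot\nu'_{\mathbf o}b\|_2 .$$
Take root mean squares over $\nu'$ and $s$. The first term contributes at most $\gamma_{j-1}$, by induction for each fixed $s$. The second contributes at most $Q^{-1/2}$, because the $V_s$ are disjoint and $\nu'_{\mathbf o}b$ does not depend on $s$.

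The same bounds hold for $\mathbf i'$. By induction for $\psi$, the two leading terms differ by at most $\gamma_{j-1}$ in root mean square. The total is at most $3\gamma_{j-1}+2Q^{-1/2}$. Conditioning multiplies this by at most $\sqrt2$, and $\sqrt2(3\cdot5^{j-1}-1)\le5^j-1$. ∎

We now deduce Lemma 2.

**The pair.** Apply Lemma 3 with $m=2\lceil2j^24^j/\gamma\rceil$ and $Q=\lceil4\cdot400^j/\gamma^2\rceil$. Since $L_{i+1}^3\le2^{L_i^3}$ whenever $L_i\ge3$, the domain size $L=L_j$ is at most $\mathrm{tow}_j(L_0^3)$, as required.

Let $u_0$ be the average of $\nu_1,\dots,\nu_{m/2}$, and let $u_1$ be the average of the others. A function of $r\le j$ variables can be viewed as a function of $j$ variables and then symmetrized, without changing its expectation under $u_b^j$. Couple the mixture indices for $u_0^j$ and $u_1^j$ by a shift of $m/2$. They contain a repetition with probability at most $j^2/m$. Hence every $\phi$ from $[L]^r$ to a Hilbert unit ball satisfies
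$$\mathbb E\|u_0^r\phi-u_1^r\phi\|\le\gamma_j+2j^2/m\le4^{-j}\gamma.\tag{7}$$

**Passing to total variation.** Let $f_x$ be the density of $A(x)$. Let $\phi(x)$ be the indicator of $\{(y,v):0\le v\le f_x(y)\}$, which is a unit vector in $L^2$. Put $\Phi_b=u_b^r\phi$. Then $\bar f_b(y)=\int\Phi_b(y,v)\,dv$ is the density of $A(u_b^r)$.

The region $\{0\le v\le16^r\bar f_0(y)\}$ has measure $16^r$. Use Cauchy–Schwarz inside it and $(\Phi_0-\Phi_1)^+\le\Phi_0$ outside it. For $S\sim u_0^r$ and $Y=A(S)$, this gives
$$d_{\rm TV}(\bar f_0,\bar f_1)\le\iint(\Phi_0-\Phi_1)^+\le4^r\|\Phi_0-\Phi_1\|_2+\Pr\big[f_S(Y)>16^r\bar f_0(Y)\big].$$

To bound the last probability, let $f^{(i)}$ be the density of $Y$ given the first $i$ entries of $S$. The entries are independent, so privacy gives $\int_Ef^{(i)}\le e^2\int_Ef^{(i-1)}+\delta'$ for every event $E$. For $E=\{f^{(i)}>16f^{(i-1)}\}$, this implies $\int_Ef^{(i)}\le2\delta'$. Since $f^{(0)}=\bar f_0$ and $f^{(r)}=f_S$, a union bound over $i$ shows that the probability is at most $2r\delta'$. Taking expectations and using (7) completes the proof. ∎

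### A.6 Proof of Theorem 3

Use the clean gadget from Lemma 2 with $\gamma=D/(2000t)$. For a large enough constant $K$, it has $L\le N/t$. Write $\lambda=x(j+1)/100$. If $x>1$, the bound follows, so assume $x\le1$.

For $r>j$,
$$e^r\pi_r\le e^{-\lambda}(e^2\lambda/r)^r\le e^{-\lambda}(x/10)^r .$$
Take $G=\sum_{r>j}\pi_r(g_{0,r}-g_{1,r})$. By (3), $\|G\|_f\le e^{-\lambda}x^{j+1}$, and the corresponding clipping remainders have total $L^1$ norm $O(x\delta)=O(\lambda\delta)$.

Restricted to tuples of length $r\le j$, the algorithm $A$ is $(2,4\delta)$-private under replacement. By Lemma 2, the remaining terms of (4) have expected $L^1$ norm at most
$$\sum_{r\le j}\pi_r(2\gamma+16r\delta)\le2\gamma+16\lambda\delta .$$
Applying (5) with $\beta=e^{-\lambda}$ gives
$$\eta\le2x^{2j+2}+4\gamma+O(\lambda\delta).$$
Lemma 1 forces $x^{2j+2}=\Omega(D/t)$, which proves the first claim.

For the second claim, take $j=\lfloor\frac12\log^*(N/t)\rfloor$. Then $t/D\le2^{2j+2}$, so $(D/t)^{1/(2j+2)}\ge1/2$. The domain condition follows from $N/t\ge\mathrm{tow}_j(2^{Kj(3j+2)})$. This holds once $j$ exceeds an absolute constant, because $\log^*(N/t)\ge2j$. ∎

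## B Omitted Proofs from Section 4

### B.1 Proof of Theorem 4

**Privacy.** Fix the randomness of Steps 1 and 2. Inserting a point changes $Z_I$ only if the point falls in an empty half of a nonempty interval $I$. At most one dyadic interval containing the point has this property. Replacing a record therefore changes at most two bits, and Step 4 is $(\epsilon,0)$-private.

**Separation.** Put $m=n/2$. For $n\ge200$, the truncation in Step 1 occurs with probability at most $0.01$, so we analyze an untruncated Poisson sample. Step 2 preserves histograms and their distances, and we work on the refined domain.

The bits of disjoint intervals are independent. If $p$ is constant on $I$, then $\mathbb EZ_I=\varphi(mp(I))$, where $\varphi(x)=(1-e^{-x/2})^2$. On $[0,1]$ we have $\varphi'(x)\ge x/5$, and hence
$$|\varphi(x)-\varphi(y)|\ge|x^2-y^2|/10\qquad(x,y\in[0,1]).$$

Let $p,q\in\mathcal H_t$ satisfy $d_{\rm TV}(p,q)>\alpha$. Their common partition has at most $2t$ pieces. In each piece, choose a longest dyadic subinterval $J$. It covers at least a quarter of the piece and has length at least $W$. With $a_J=mp(J)$ and $b_J=mq(J)$,
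$$\sum_J|a_J-b_J|\ge m\alpha/2,\qquad\sum_J(a_J+b_J)\le2m .$$

Let $k_J$ be the least power of two that is at least $\max\{1,a_J+b_J\}$. Split $J$ into $k_J$ equal dyadic intervals, each of which has length at least two. For such an interval $I$, let $d_I=\mathbb E_pZ_I-\mathbb E_qZ_I$, and put $V=\sum_Id_I^2$. The intervals inside $J$ contribute to $V$ at least
$$\frac{(a_J-b_J)^2(a_J+b_J)^2}{100k_J^3}\ \ge\ \begin{cases}(a_J-b_J)^4/100&\text{if }a_J+b_J\le1,\\[4pt]\dfrac{(a_J-b_J)^2}{800(a_J+b_J)}&\text{otherwise.}\end{cases}$$
One of these two cases accounts for at least $m\alpha/4$ of $\sum_J|a_J-b_J|$. Hölder's inequality in the first case, and Cauchy–Schwarz in the second, give
$$V=\Omega\big(\min\{(m\alpha)^4/t^3,\ m\alpha^2\}\big).$$

**Decoding.** Let $Y_I$ be the published bits. The means of $\sum_Id_IY_I$ under $p$ and $q$ differ by $V\tanh(\epsilon/4)\ge\epsilon V/5$. By Hoeffding's inequality, the test that thresholds this sum at the midpoint errs with probability at most $e^{-\epsilon^2V/50}$. For the stated $n$, this is at most $2^{-D}/20$.

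The decoder runs one such test for every pair of candidates at distance greater than $\alpha$, and returns a candidate that loses no test. With probability at least $0.94$, the true distribution loses none. In that case such a candidate exists, and every such candidate is within $\alpha$ of the truth. ∎

### B.2 Proof of Proposition 2

Pad $N$ to a power of two. Publish the empirical mass of every dyadic interval, plus independent Gaussian noise of standard deviation $\sigma=O\big(\sqrt{\log N\log(1/\delta)}/(\epsilon n)\big)$. The vector of masses has $\ell_2$-sensitivity $O(\sqrt{\log N}/n)$, so this is $(\epsilon,\delta)$-private.

For candidates $q,q'$, choose a longest dyadic interval $J$ in each piece of their common partition. Set $\chi=\sum_J\mathrm{sign}(q(J)-q'(J))\,\mathbf 1_J$. Then $|\chi|\le1$ and $\langle\chi,q-q'\rangle\ge d_{\rm TV}(q,q')/2$.

The release gives an estimate $\widehat\chi$ of $\langle\chi,p\rangle$ as a signed sum of at most $2t$ entries. By Hoeffding's inequality and the Gaussian tail bound, with probability at least $9/10$ all of these at most $4^D$ estimates have error at most $\tau=O(\sqrt{D/n}+\sigma\sqrt{tD})$.

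Return the candidate $h$ that minimizes $\max_\chi|\langle\chi,h\rangle-\widehat\chi|$. A best candidate $q$ has objective value at most $2\,\mathrm{opt}+\tau$. The function $\chi$ for the pair $(h,q)$ then gives $d_{\rm TV}(h,q)/2\le4\,\mathrm{opt}+2\tau$. Hence $d_{\rm TV}(h,p)\le9\,\mathrm{opt}+4\tau$, and $4\tau\le\alpha$ for the stated $n$. ∎
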